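\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sdim}{sdim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Compressed Sensing with Prior Information via Learning the Regularizer from Held-Out Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best way to build prior information into a convex recovery program depends on the unknown signal. We show that it can be learned from measurements of that same signal, without enumerating candidates. The regularizer may depend affinely, through normalized Lipschitz convex terms, on a parameter in any compact convex set $\Theta$. Our decoder holds out $O(w(\Theta)^2/\gamma^2)$ Gaussian measurements, where $w$ is the Gaussian width, and solves at most one convex program for each. Up to a constant factor and a noise term, it attains the error that the best parameter guarantees with slack $\gamma$. The noise is bounded and independent of the held-out measurement vectors. In the worst case, every noise-stable decoder needs this order of extra measurements. For Gaussian matrices with a number of rows proportional to the dimension $n$, it follows that $o(n)$ parameters can be tuned on one signal with no first-order loss in the phase transition. This requires the distance from the origin to the subdifferential of the competing regularizer to be at least a constant times the radius of $\Theta$. For a sequence of signals that share a good parameter, the cost of learning is paid only once.
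\end{abstract}

\section{Introduction}
In compressed sensing (CS), a structured signal $x^\star\in\R^n$ is observed through
\begin{equation}\label{eq:model}
y=Ax^\star+e,\qquad \norm{e}\le\delta,
\end{equation}
where $A\in\R^{m\times n}$ and $\norm{\cdot}$ is the Euclidean norm. The usual estimate solves
\begin{equation}\label{eq:program}
\min_x f(x)\quad\text{s.t.}\quad\norm{y-Ax}\le\delta
\end{equation}
for a convex regularizer $f$. For Gaussian $A$, exact recovery has a phase transition at the statistical dimension of the tangent cone of $f$ at $x^\star$ \cite{crpw,almt}.

A reference signal $\phi$ that resembles $x^\star$ can be built into $f$ in several ways. One may weight the $\ell_1$-norm \cite{kxah}, or add $\norm{x-\phi}_1$ or $\norm{x-\phi}^2$ to it \cite{mota}. Zhang, Cui and Liu \cite{zcl,zcl2} proposed maximizing correlation, $f(x)=\norm{x}_1-\lambda\ip{\phi}{x}$. They observed that the new term shifts the subdifferential, and that a shift can either help or harm. In their experiments, each of the three methods compared is the best one for some reference.

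The right method and the right weights are therefore determined by $x^\star$, which the decoder does not have. Known optimal weights require the accuracy of the prior or the distribution of the signal \cite{kxah,flinth,diaz}. Learned regularizers with guarantees use clean training signals \cite{soh,alberti}, and recursive methods usually assume an accurate first frame \cite{vz}. Message passing can tune its own threshold in an asymptotic i.i.d.\ model \cite{mmb}. Cross-validation \cite{ward} applies to any regularizer, but it solves one program per candidate, and a grid is exponentially large in the number of parameters. Its guarantees for many continuous parameters \cite{feng} presume a global minimizer of a nonconvex validation loss. Learning from measurements alone is also common in imaging \cite{yaman}, where the theory in \cite{tachella} concerns identifiability.

This paper treats an arbitrary family of the form
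\begin{equation}\label{eq:family}
f_\theta(x)=f_0(x)+\sum_{j=1}^d\theta_jf_j(x),\qquad\theta\in\Theta,
\end{equation}
where $\Theta$ is compact and convex, all terms are convex, and $f_1,\dots,f_d$ are Lipschitz and normalized as in Section~\ref{sec:pre}. We hold out some Gaussian measurements, whose noise is independent of their measurement vectors, and use one of them at a time to correct $\theta$. We prove four results.
\begin{enumerate}
\item For any matrix $A$, $O(w(\Theta)^2/\gamma^2)$ held-out measurements and as many convex programs match, up to a constant factor and a noise term, the error that the best $\theta$ guarantees with slack $\gamma$ (Theorem~\ref{thm:oracle}).
\item For a Gaussian matrix, the total number of measurements exceeds the requirement of the best $\theta$ by a factor of only $1/(1-\varepsilon)$, provided that $m\ge C\varepsilon^{-3/2}w(\Theta)$ (Theorem~\ref{thm:gauss}). When $m\asymp n$, this allows $d=o(n)$ parameters at the exact phase transition, under a nondegeneracy condition on the subdifferential (Corollary~\ref{cor:main}).
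\item For a sequence of signals that share a good $\theta$, the number of lost frames has a bound that does not grow with the length of the sequence, given logarithmically many held-out measurements per frame. No accurate first frame is needed (Theorem~\ref{thm:seq}).
\item In the worst case over families, no noise-stable decoder improves the order $w(\Theta)^2/\gamma^2$, even with unlimited computation (Theorem~\ref{thm:lower}).
\end{enumerate}

The update descends from the structured perceptron \cite{collins} and from inverse optimization \cite{kwb,bps}, both of which are shown the true solution. We instead linearize the regularizers at the \emph{wrong} estimate. There every family \eqref{eq:family} acts like the correlation term of \cite{zcl}, so the correction is linear in $x^\star$ and can be estimated by the sign identity of one-bit CS \cite{pv}. The iteration is dual averaging \cite{nesterov} with Gaussian smoothing \cite{alst}. Here the smoothing absorbs the randomness of the held-out vectors, which is why the width of $\Theta$ appears in place of its dimension.

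\section{Performance Guarantees}
We first fix the model, then analyze the decoder, and finally explain the geometry behind it.

\subsection{Preliminaries}\label{sec:pre}
Throughout, $g$ is a standard Gaussian vector of the appropriate dimension, $c,C>0$ are absolute constants, and $\norm{\cdot}$ of a matrix is its operator norm. The \emph{Gaussian width} of $\Theta$ is $w(\Theta)=\E\max_{\theta\in\Theta}\ip{g}{\theta}$. We write $\Pi$ for the Euclidean projection onto $\Theta$ and $D>0$ for its diameter. Restricting the maximum to two points gives
\begin{equation}\label{eq:diam}
D\le\sqrt{2\pi}\,w(\Theta).
\end{equation}

We make three assumptions.
\begin{itemize}
\item[(A1)] The functions $f_0,\dots,f_d:\R^n\to\R$ are convex, $\Theta\subset\R^d$ is compact and convex, and $\theta_j\ge0$ on $\Theta$ whenever $f_j$ is not affine.
\item[(A2)] If the rows of $J\in\R^{d\times n}$ are subgradients of $f_1,\dots,f_d$ at a common point, then $\norm{J}\le1$.
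\item[(A3)] The decoder knows a closed convex set $\X\ni x^\star$ on which every $f_\theta$ attains its minimum.
\end{itemize}
For Lipschitz $f_1,\dots,f_d$, (A2) is a normalization: divide these functions by a constant and multiply $\Theta$ by it. In CS, $\X$ is the feasible set of \eqref{eq:program}. If needed for (A3), we intersect it with any ball known to contain $x^\star$. The radius of this ball enters none of our bounds.

To \emph{solve the program for $\theta$} means to find $\hat x\in\X$, $v_0\in\partial f_0(\hat x)$, and a matrix $J$ as in (A2) at $\hat x$, such that
\begin{equation}\label{eq:kkt}
\ip{v_0+J^T\theta}{x-\hat x}\ge0\quad\text{for all }x\in\X.
\end{equation}
This is the optimality condition for minimizing $f_\theta$ over $\X$, and such a triple exists by the sum rule for subdifferentials. We assume an exact solver with a fixed measurable rule for ties. For maximizing correlation, $f_j(x)=-x_j$ and $J=-I$.

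Our benchmark is the \emph{descent radius with slack $\gamma$},
\begin{equation}\label{eq:rho}
\rho_\gamma(\theta)=\sup\big\{\norm{x-x^\star}:\ x\in\X,\ f_\theta(x)\le f_\theta(x^\star)+\gamma\norm{x-x^\star}\big\}.
\end{equation}
Tangent cone arguments, such as \cite[Theorem 1]{zcl}, bound the error of \eqref{eq:program} by bounding $\rho_0$. Lemma~\ref{lem:radius} shows that a small slack costs little.

A \emph{probe} is a measurement $y'=\ip{b}{x^\star}+e'$ with $b\sim N(0,I_n)$. Each signal has $3k$ probes with independent vectors $b$, and their noise vector has norm at most $\delta$. The signal, the set $\X$, the family and the noise are fixed independently of these vectors. The first $2k$ probes are \emph{learning probes}, and they are used in a uniformly random order. The last $k$ form the \emph{validation} data $y_B=Bx^\star+e_B$. For a fixed $h$, standard chi-square tail bounds give
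\begin{equation}\label{eq:chi}
\tfrac12\sqrt k\,\norm h\le\norm{Bh}\le2\sqrt k\,\norm h
\end{equation}
with probability at least $1-2e^{-k/4}$.

Let $\T_\theta$ be the closure of the cone of directions $h$ with $f_\theta(x^\star+th)\le f_\theta(x^\star)$ for some $t>0$, and let $\N_\theta$ be its polar. If $0\notin\partial f_\theta(x^\star)$, then $\N_\theta$ is the cone generated by $\partial f_\theta(x^\star)$. The \emph{statistical dimension} is $\sdim(\T_\theta)=\E\dist^2(g,\N_\theta)$. By \cite[Theorem II]{almt}, for Gaussian $A$ and $\delta=0$, program \eqref{eq:program} with $f=f_\theta$ recovers $x^\star$ with probability at most $\alpha$ if
\begin{equation}\label{eq:almt}
m\le\sdim(\T_\theta)-\sqrt{8n\log(4/\alpha)}.
\end{equation}
Gaussian matrices have independent $N(0,1)$ entries. We use standard facts on Gaussian concentration and sub-Gaussian variables \cite{vershynin}, and the following form of Gordon's theorem.

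\begin{proposition}[Gordon \cite{gordon}; see also \cite{toh}]\label{prop:gordon}
Let $A\in\R^{m\times n}$ be Gaussian, let $\mathcal C\subset\R^n$ be nonempty, compact and convex, and let $t\ge0$. With probability at least $1-e^{-t^2/2}$, every $h$ satisfies
\[
\norm{Ah}+\max_{v\in\mathcal C}\ip vh\ge\Big(\sqrt{m-1}-\sqrt{\E\dist^2(g,\mathcal C)}-t\Big)\norm h .
\]
\end{proposition}
Indeed, for continuous $\psi$, Gordon's min-max theorem gives
\[
\E\min_{\norm h=1}\big[\norm{Ah}+\psi(h)\big]\ge\E\norm{g'}-\E\max_{\norm h=1}\big[\ip gh-\psi(h)\big],\qquad g'\sim N(0,I_m).
\]
If $\psi$ is the support function of $\mathcal C$, the last maximum is at most $\dist(g,\mathcal C)$. Moreover $\E\norm{g'}\ge\sqrt{m-1}$, and the minimum on the left is a $1$-Lipschitz function of $A$.

\subsection{Main results}
The learner takes a slack $\gamma>0$ and an integer
\begin{equation}\label{eq:budget}
K\ge625\,w(\Theta)^2/\gamma^2,
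\end{equation}
and it sets $\eta=\gamma/8$ and $\sigma=\gamma\sqrt K/25$. Thus $\sigma\ge w(\Theta)$. Its state is a vector $p\in\R^d$, initially any point of $\Theta$. Each time $p$ is set, it draws fresh standard Gaussian vectors $g_1,\dots,g_K$ and computes
\begin{equation}\label{eq:theta}
\theta=\frac1K\sum_{l=1}^K\Pi(p+\sigma g_l)\in\Theta .
\end{equation}
After solving the program for $\theta$, it may take the next learning probe $(b,y')$ and perform the \emph{update}
\begin{equation}\label{eq:update}
p\leftarrow p+\eta\,\sign\big(\ip b{\hat x}-y'\big)\,Jb .
\end{equation}

The next lemma shows that the learner cannot be wrong $K$ times. To cover sequences, we allow it to move through a list of signals fixed in advance. Each signal has its own set $\X$, functions $f_j$ and probes, while $\Theta$ is common to all. At most $k$ learning probes of any signal are used. The decision to update or to move on may depend on the past and on the validation data, but not on the unused learning probes or their order.

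\begin{lemma}\label{lem:budget}
Assume (A1)--(A3) and \eqref{eq:budget}, and fix $\theta^\star\in\Theta$. Call an update \emph{justified} if its estimate satisfies
\[
\norm{\hat x-x^\star}>\max\{\rho_\gamma(\theta^\star),\ \delta/\sqrt k\}.
\]
The probability that the first $K$ updates take place and are all justified is at most $\exp(-c\gamma^2K/D^2)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a wrong estimate separates $\theta$ from $\theta^\star$.} Consider a justified update, and let $h=\hat x-x^\star$ and $u=h/\norm h$. By (A1), $v_0+J^T\theta^\star$ is a subgradient of $f_{\theta^\star}$ at $\hat x$. Since $\hat x\in\X$ and $\norm h>\rho_\gamma(\theta^\star)$,
\[
\ip{v_0+J^T\theta^\star}{h}\ge f_{\theta^\star}(\hat x)-f_{\theta^\star}(x^\star)>\gamma\norm h .
\]
Taking $x=x^\star$ in \eqref{eq:kkt} gives $\ip{v_0+J^T\theta}{h}\le0$. Subtracting, we obtain
\begin{equation}\label{eq:sep}
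\ip{\theta^\star-\theta}{Ju}\ge\gamma .
\end{equation}

\emph{Step 2: one probe points along $u$.} Condition on everything that precedes the selection of the probe, and write $\E'$ for the conditional expectation. The probe is uniform among more than $k$ unused ones. Hence $b$ is standard Gaussian and independent of $e'$, and $\E'e'^2\le\delta^2/k\le\norm h^2$. The sign in \eqref{eq:update} is $\sign(\norm h\ip bu-e')$, which does not involve the component of $b$ orthogonal to $u$. Therefore
\[
\sign\big(\ip b{\hat x}-y'\big)\,b=\xi u+g^\perp ,
\]
where $g^\perp$ is standard Gaussian on $u^\perp$ and independent of $\xi$, and $|\xi|=|\ip bu|$. For $Z\sim N(0,1)$ we have $\E[Z\sign(Z-a)]=\sqrt{2/\pi}\,e^{-a^2/2}$. Jensen's inequality now yields
\begin{equation}\label{eq:xi}
0.48\le\sqrt{2/\pi}\,e^{-1/2}\le\E'\xi\le1,\qquad\E'\xi^2=1 .
\end{equation}

\emph{Step 3: a potential.} Define
\[
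V(p)=\tfrac12\norm{p-\theta^\star}^2-\tfrac12\dist^2(p,\Theta)
=\max_{\theta'\in\Theta}\Big[\ip p{\theta'-\theta^\star}+\tfrac12\norm{\theta^\star}^2-\tfrac12\norm{\theta'}^2\Big]
\]
and $\Phi(p)=\E V(p+\sigma g)$. Both functions are convex and nonnegative, and $\nabla V(p)=\Pi(p)-\theta^\star$. Thus $\nabla\Phi(p)=\bar\theta-\theta^\star$, where $\bar\theta=\E\Pi(p+\sigma g)$. In particular, $\Phi$ is $D$-Lipschitz and $\nabla\Phi$ is $1$-Lipschitz.

The second formula for $V$ gives $V(p+q)\le V(p)+\max_{\theta'\in\Theta}\ip q{\theta'-\theta^\star}$. It follows that
\begin{equation}\label{eq:heat}
\E V(p+a'g)\le\E V(p+ag)+(a'-a)\,w(\Theta),\qquad0\le a\le a'.
\end{equation}
For the initial state $p_0\in\Theta$, \eqref{eq:heat} and \eqref{eq:diam} give
\begin{equation}\label{eq:init}
\Phi(p_0)\le D^2/2+\sigma w(\Theta)\le(\pi+1)\sigma^2\le\eta\gamma K/8 .
\end{equation}

The state after the update is $p'=q+\eta Jg^\perp$, where $q=p+\eta\xi Ju$. By (A2), the covariance of $Jg^\perp$ is at most $I_d$, so adding an independent centered Gaussian vector makes it standard. For fixed $\xi$, Jensen's inequality and \eqref{eq:heat} give
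\[
\E_{g^\perp}\Phi(p')\le\E V\big(q+\sqrt{\sigma^2+\eta^2}\,g\big)
\le\Phi(q)+\frac{\eta^2}{2\sigma}\,w(\Theta)\le\Phi(q)+\frac{\eta^2}2 .
\]
Also $\Phi(q)\le\Phi(p)+\eta\xi\ip{\bar\theta-\theta^\star}{Ju}+\eta^2\xi^2/2$. Put $\zeta=\norm{\theta-\bar\theta}$. From \eqref{eq:sep} and \eqref{eq:xi} we get
\begin{equation}\label{eq:drift}
\E'\Phi(p')\le\Phi(p)+\eta\,(-0.48\gamma+\zeta+\eta).
\end{equation}

\emph{Step 4: concentration.} The variable $\Phi(p')$ differs from $\Phi(p+\eta Jg^\perp)$ by at most $\eta D|\xi|$, and the latter is an $\eta D$-Lipschitz function of $g^\perp$. Hence $\Phi(p')-\E'\Phi(p')$ has conditional sub-Gaussian norm at most $C\eta D$. With \eqref{eq:drift}, every $\alpha>0$ satisfies
\begin{equation}\label{eq:mgf}
\E'e^{\alpha\Phi(p')/\eta}\le e^{\alpha\Phi(p)/\eta}\exp\big(\alpha(-0.355\gamma+\zeta)+C\alpha^2D^2\big).
\end{equation}
Given the history up to the moment when $p$ was set, $\zeta$ lies in $[0,D]$ and has mean at most $D/\sqrt K\le0.101\gamma$, by \eqref{eq:theta}, \eqref{eq:diam} and \eqref{eq:budget}. Hoeffding's lemma bounds the conditional mean of $e^{\alpha\zeta}$ by $\exp(0.101\alpha\gamma+\alpha^2D^2/8)$.

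Let $p_i$ be the state after $i$ updates. Let $Z_i=e^{\alpha\Phi(p_i)/\eta}$ if the first $i$ updates take place and are justified, and let $Z_i=0$ otherwise. Whether an update takes place and is justified is decided before its probe is selected. We may therefore apply \eqref{eq:mgf}, drop the indicator of the last update, and then average over $\zeta$. This gives
\[
\E Z_{i+1}\le\exp(-\alpha\gamma/4+C\alpha^2D^2)\,\E Z_i .
\]
Since $\Phi\ge0$, the probability in question is at most $\E Z_K$. By \eqref{eq:init}, this is at most $\exp(-\alpha\gamma K/8+C\alpha^2D^2K)$. The choice $\alpha=\gamma/(16CD^2)$ finishes the proof.
\end{IEEEproof}

For a single signal, the \emph{decoder} takes $K=k$. It solves the program and updates $k$ times, which produces estimates $\hat x_1,\dots,\hat x_k$. It returns one that minimizes $\norm{y_B-B\hat x_i}$. This takes $k$ convex programs and $O(k^2)$ projections onto $\Theta$.

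\begin{theorem}\label{thm:oracle}
Assume (A1)--(A3), and let $3k$ probes be given with $k\ge625\,w(\Theta)^2/\gamma^2$. With probability at least $1-e^{-c\gamma^2k/D^2}-2ke^{-k/4}$, the output of the decoder satisfies
\[
\norm{\hat x-x^\star}\le4\inf_{\theta\in\Theta}\rho_\gamma(\theta)+\frac{8\delta}{\sqrt k}.
\]
\end{theorem}

\begin{IEEEproof}
Fix $\theta^\star\in\Theta$, and put $r=\max\{\rho_\gamma(\theta^\star),\delta/\sqrt k\}$ and $h_i=\hat x_i-x^\star$. By Lemma~\ref{lem:budget}, some $i$ has $\norm{h_i}\le r$, except with probability $e^{-c\gamma^2k/D^2}$. The vectors $h_1,\dots,h_k$ are independent of $B$, so \eqref{eq:chi} holds for all of them except with probability $2ke^{-k/4}$. If $j$ is the selected index, then
\[
\tfrac12\sqrt k\,\norm{h_j}\le\norm{y_B-B\hat x_j}+\delta\le\norm{y_B-B\hat x_i}+\delta\le2\sqrt k\,r+2\delta .
\]
Hence $\norm{h_j}\le4\rho_\gamma(\theta^\star)+8\delta/\sqrt k$. The decoder does not depend on $\theta^\star$, so we may let $\rho_\gamma(\theta^\star)$ decrease to the infimum.
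\end{IEEEproof}

\begin{remark}
By Sudakov's inequality \cite{vershynin}, $\Theta$ has a $\gamma$-net of size at most $\exp(Cw(\Theta)^2/\gamma^2)$. Cross-validation over a net of that size uses the same order of probes as Theorem~\ref{thm:oracle}, but exponentially many programs. When $\Theta$ has a much smaller net, as it does for small $d$, a grid search uses fewer probes.
\end{remark}

To express the result in numbers of measurements, we need to bound $\rho_\gamma$. Define
\[
\mu(\theta)=\dist\big(0,\partial f_\theta(x^\star)\big),\qquad
\Delta(\theta)=\E\dist^2\big(g,\ [0,1]\cdot\partial f_\theta(x^\star)\big).
\]
For maximizing correlation, $\mu>0$ is the hypothesis $0\notin\partial\norm{x^\star}_1-\lambda\phi$ of \cite{zcl}.

\begin{lemma}\label{lem:radius}
Let $\X$ be contained in the feasible set of \eqref{eq:program}, and fix $\theta\in\Theta$.
\begin{enumerate}
\item[(i)] Let $A$ be any matrix with $\norm{Ah}\ge\kappa\norm h$ on $\T_\theta$, where $0<\kappa\le\norm A$. If $0<\gamma\le\mu(\theta)\kappa/(4\norm A)$, then $\rho_\gamma(\theta)\le4\delta/\kappa$.
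\item[(ii)] If $A$ is Gaussian and $\sqrt{m-1}\ge\sqrt{\Delta(\theta)}+3\gamma$, then $\rho_\gamma(\theta)\le2\delta/\gamma$ with probability at least $1-e^{-\gamma^2/2}$.
\item[(iii)] If $\mu(\theta)\ge\sqrt n$, then $\Delta(\theta)\le\sdim(\T_\theta)+1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $x^\star+h$ belong to the set in \eqref{eq:rho}. Then $\norm{Ah}\le2\delta$, and $\ip vh\le\gamma\norm h$ for every $v\in\mathcal C:=[0,1]\cdot\partial f_\theta(x^\star)$.

(i) Let $h_\N$ be the projection of $h$ onto $\N_\theta$, so that $h-h_\N\in\T_\theta$. If $h_\N\ne0$, it is a positive multiple of some $v\in\partial f_\theta(x^\star)$, and $\ip vh=\norm v\norm{h_\N}$. In all cases, $\norm{h_\N}\le\gamma\norm h/\mu(\theta)$. Hence
\[
2\delta\ge\kappa\norm{h-h_\N}-\norm A\norm{h_\N}\ge\kappa\norm h-2\norm A\norm{h_\N}\ge\kappa\norm h/2 .
\]

(ii) The set $\mathcal C$ is compact and convex. Proposition~\ref{prop:gordon} with $t=\gamma$ gives $2\delta+\gamma\norm h\ge2\gamma\norm h$.

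(iii) The set $\mathcal C$ contains every vector of $\N_\theta$ of norm at most $\sqrt n$. Project $g$ onto $\N_\theta$, and shorten the projection to length $\sqrt n$ if it is longer. By orthogonality,
\[
\dist^2(g,\mathcal C)\le\dist^2(g,\N_\theta)+(\norm g-\sqrt n)_+^2 .
\]
The last term has mean at most $\operatorname{Var}\norm g\le1$.
\end{IEEEproof}

\begin{remark}
For matrices with independent, centered, isotropic sub-Gaussian rows, the proof of \cite[Theorem 1]{zcl} supplies the constant $\kappa$ in (i). With $k\ge(100\,w(\Theta)\norm A/(\mu(\theta)\kappa))^2$, Theorem~\ref{thm:oracle} then matches that guarantee, up to a constant and the noise term, without knowing a good shift. Only the probes must be Gaussian.
\end{remark}

Theorem~\ref{thm:oracle} and Lemma~\ref{lem:radius} together give our result on phase transitions. From now on, $m$ counts \emph{all} measurements. Given $\varepsilon\in(0,1)$, set
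\begin{equation}\label{eq:split}
k=\lfloor\varepsilon m/12\rfloor,\qquad\gamma=\varepsilon\sqrt m/9 .
\end{equation}
We use $3k$ rows of \eqref{eq:model} as probes and form $\X$ from the remaining rows.

\begin{theorem}\label{thm:gauss}
Assume (A1)--(A3). Let $A\in\R^{m\times n}$ be Gaussian, and let $x^\star$, $e$ and the family be fixed. Suppose that some $\theta^\star\in\Theta$, unknown to the decoder, satisfies
\[
m\ge\max\Big\{\frac{\Delta(\theta^\star)}{1-\varepsilon},\ \frac{1200\,w(\Theta)}{\varepsilon^{3/2}}\Big\}.
\]
Then, with probability at least $1-Ce^{-c\varepsilon^2m}-e^{-c\varepsilon^3m^2/D^2}$, the output of the decoder satisfies
\[
\norm{\hat x-x^\star}\le\frac{C\delta}{\varepsilon\sqrt m}.
\]
In particular, recovery is exact on this event if $\delta=0$.
\end{theorem}

\begin{IEEEproof}
We may assume $\varepsilon m\ge24$, since otherwise the claim is vacuous for large $C$. Then $k\ge\varepsilon m/24$, and
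\[
\gamma\sqrt k/25\ge\varepsilon^{3/2}m/1200\ge w(\Theta).
\]
The number of remaining rows, $m_0=m-3k$, satisfies $m_0-1\ge(1-\varepsilon/3)m$. Therefore
\[
\sqrt{m_0-1}-\sqrt{\Delta(\theta^\star)}\ge\frac{(2\varepsilon/3)m}{2\sqrt m}=3\gamma .
\]
By Lemma~\ref{lem:radius}(ii), $\rho_\gamma(\theta^\star)\le2\delta/\gamma$ except with probability $e^{-\gamma^2/2}$. Now condition on these $m_0$ rows and apply Theorem~\ref{thm:oracle}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
In the Gaussian model of Theorem~\ref{thm:gauss}, let $\Theta$ lie in a ball of radius $R$ in $\R^d$. Fix $\mu_0>0$, and run the decoder with $f_0$ and $\Theta$ multiplied by $\sqrt n/\mu_0$. Suppose that some $\theta^\star$ of the original family has $\mu(\theta^\star)\ge\mu_0$ and
\[
m\ge\max\Big\{\frac{\sdim(\T_{\theta^\star})+1}{1-\varepsilon},\ \frac{1200\,R\sqrt{nd}}{\mu_0\,\varepsilon^{3/2}}\Big\}.
\]
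Then $\norm{\hat x-x^\star}\le C\delta/(\varepsilon\sqrt m)$ with probability at least $1-Ce^{-c\varepsilon^2m}-e^{-c\varepsilon^3m^2\mu_0^2/(nR^2)}$.
\end{corollary}

\begin{IEEEproof}
The rescaling multiplies every regularizer by $\sqrt n/\mu_0$ and preserves its tangent cone. The new parameter set has width at most $R\sqrt{nd}/\mu_0$ and diameter at most $2R\sqrt n/\mu_0$. Apply Lemma~\ref{lem:radius}(iii) and Theorem~\ref{thm:gauss}.
\end{IEEEproof}

\begin{remark}
Let $m\asymp n$, $R/\mu_0=O(1)$ and $d=o(n)$. For every fixed $\varepsilon$, the second term of the maximum is $o(n)$ and the failure probability is exponentially small in $n$. The decoder thus needs only $(1+o(1))\sdim(\T_{\theta^\star})+o(n)$ measurements. By \eqref{eq:almt}, program \eqref{eq:program} cannot do better to first order even when it is handed $\theta^\star$.
\end{remark}

Next, consider frames $x_1^\star,\dots,x_T^\star$, as in video. Each frame has $3k$ fresh probes, and now $k$ may be much smaller than $K$. The \emph{sequential decoder} is given a target accuracy $r\ge\delta/\sqrt k$, and it carries $p$ and $\theta$ from one frame to the next. On each frame it repeats the following round at most $k$ times: solve the program, accept $\hat x$ and move on if $\norm{y_B-B\hat x}\le3\sqrt k\,r$, and otherwise update. A frame with $k$ rejections is declared \emph{lost}.

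\begin{theorem}\label{thm:seq}
Let the frames be arbitrary but fixed in advance. Assume (A1)--(A3) for each of them, with a common $\Theta$, and assume \eqref{eq:budget}. Suppose that one $\theta^\star\in\Theta$ has $\rho_\gamma(\theta^\star)\le r$ on every frame. Then, with probability at least
\[
1-e^{-c\gamma^2K/D^2}-2Tke^{-k/4},
\]
the sequential decoder makes fewer than $K$ updates and loses at most $(K-1)/k$ frames. Every other frame is recovered with error at most $8r$.
\end{theorem}

\begin{IEEEproof}
For each frame, consider the $k$ estimates that would be produced if every round were rejected. They are independent of the validation matrix of that frame. Hence \eqref{eq:chi} holds in all tests, except with probability $2Tke^{-k/4}$. Assume that it does, and recall that $\delta\le\sqrt k\,r$. An acceptance gives $\frac12\sqrt k\norm h\le4\sqrt k\,r$. A rejection gives $2\sqrt k\norm h>2\sqrt k\,r$, so every update is justified. Lemma~\ref{lem:budget} bounds the number of updates, and each lost frame uses $k$ of them.
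\end{IEEEproof}

\begin{remark}\label{rem:seq}
Let each frame have $m$ Gaussian measurements, split as in \eqref{eq:split}, and suppose that $\Delta(\theta^\star)\le(1-\varepsilon)m$ on every frame. Take any $\bar w\ge w(\Theta)$, and set $K=\lceil625\bar w^2/\gamma^2\rceil$ and $r=2\delta/\gamma$. The computation in the proof of Theorem~\ref{thm:gauss} verifies the hypothesis of Theorem~\ref{thm:seq}. Hence at most $C\bar w^2/(\varepsilon^3m^2)$ frames are lost, with probability at least $1-e^{-c\bar w^2/D^2}-CTe^{-c\varepsilon^2m}$. The rows that define $\X$ may be the same in all frames.
\end{remark}

Finally, the number of probes in Theorem~\ref{thm:oracle} has the optimal order in the worst case, already for a correlation term.

\begin{theorem}\label{thm:lower}
Let $n\ge4$, $\gamma>0$ and $L\ge1$, and let $\X=\Theta$ be the centered ball of radius $8\gamma$ in $\R^n$. There are a family $f_\theta(x)=f_0(x)-\ip\theta x$ and a finite set of signals, each with $\min_\theta\rho_\gamma(\theta)=0$, with the following property. Suppose that a decoder uses $\ell$ probes and has error at most $L\delta/\sqrt\ell$ with probability at least $3/4$, for each of these signals, each $\delta>0$ and each fixed noise vector of norm at most $\delta$. Then
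\[
\ell\ge\frac{c\,w(\Theta)^2}{\gamma^2\log(2L)} .
\]
\end{theorem}

\begin{IEEEproof}
Let $z_1,\dots,z_N$ be a maximal $4\gamma$-separated subset of $\Theta$. Comparing volumes gives $N\ge2^n$. Define
\[
f_0(x)=\max_i\Big[\ip{z_i}x-\tfrac12\norm{z_i}^2+2\gamma\norm{x-z_i}\Big].
\]
At $x=z_j$, the $i$th term equals $\frac12\norm{z_j}^2-\frac12\norm{z_i-z_j}^2+2\gamma\norm{z_i-z_j}$, so $f_0(z_j)=\frac12\norm{z_j}^2$. Keeping only the $j$th term gives $f_{z_j}(x)\ge f_{z_j}(z_j)+2\gamma\norm{x-z_j}$. Thus $\rho_\gamma(z_j)=0$ when $x^\star=z_j$.

Let $x^\star$ be uniform on these points, let $\delta=\gamma\sqrt\ell/L$, and let the noise have independent $N(0,\gamma^2/(4L^2))$ entries. By Markov's inequality, its norm is at most $\delta$ with probability at least $3/4$. So with probability at least $9/16$, the decoder has error at most $\gamma$ and identifies $x^\star$. Fano's inequality and the capacity of the Gaussian channel \cite{cover} give
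\[
\Big(\frac n2-1\Big)\log2\le\frac\ell2\log(1+256L^2).
\]
Since $w(\Theta)^2\le64\gamma^2n$, the claim follows.
\end{IEEEproof}

\subsection{Geometrical Interpretation}
In \cite{zcl}, prior information shifts the subdifferential at $x^\star$, a point that the decoder cannot see. Our argument looks at $\hat x$ instead. Passing from $\theta$ to $\theta^\star$ shifts the subgradient there by $J^T(\theta^\star-\theta)$. Inequality \eqref{eq:sep} says that a good shift must be positively correlated with the error $\hat x-x^\star$. Every wrong estimate thus yields a half-space that contains all good parameters and misses the current one by at least $\gamma$. This holds whether or not the validation error is convex in $\theta$.

One probe estimates the normal of this half-space, with an error whose squared length can be of order $d$. Most of this error points in directions in which $\Theta$ hardly extends. Inequality \eqref{eq:heat} makes this precise: the smoothed potential pays $\eta^2/2$ for the error, while the squared distance to $\theta^\star$ would pay up to $\eta^2d$.

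It is natural to ask whether one well-designed regularizer could replace the sequence of programs. The convex hull argument behind atomic norms \cite{crpw,tgv} shows that it cannot.

\begin{proposition}
Let $n$ be even, and write $x=(x',x'')$ with $x',x''\in\R^{n/2}$. Let $\mathcal S$ be the set of unit vectors with $x'=0$ or $x''=0$. For every convex $f:\R^n\to\R$, the tangent cone at some $x^\star\in\mathcal S$ has statistical dimension at least $3n/4-1/2$. In contrast, the family $\theta_1\norm{x'}+\theta_2\norm{x''}$ with $\Theta=[0,\sqrt n]^2$ has $w(\Theta)\le\sqrt n$, and $\inf_\theta\Delta(\theta)\le n/2+1$ for every $x^\star\in\mathcal S$.
\end{proposition}

\begin{IEEEproof}
Let $x^\star$ maximize $f$ on $\mathcal S$, say $x^\star=(a,0)$. Then $f\le f(x^\star)$ on the convex hull of $\mathcal S$, which is $\{\norm{x'}+\norm{x''}\le1\}$. So the closed tangent cone contains $\{h:\ip a{h'}+\norm{h''}\le0\}$. This is the product of a subspace of dimension $n/2-1$ and a self-dual cone in dimension $n/2+1$. Its statistical dimension is $n/2-1+(n/2+1)/2$ \cite{almt}.

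For the family, $w(\Theta)=2\sqrt n/\sqrt{2\pi}$. At $x^\star=(a,0)$, the choice $\theta=(0,\sqrt n)$ gives $\Delta(\theta)=n/2+\E(\norm{g''}-\sqrt n)_+^2\le n/2+1$. The other case is symmetric.
\end{IEEEproof}

Thus Theorem~\ref{thm:gauss} recovers each signal of $\mathcal S$ from $(1/2+o(1))n$ measurements, while every fixed convex regularizer needs $(3/4-o(1))n$ for one of them.

\section{Examples}
We evaluate the bounds analytically in four cases. Here $L$ is a fixed scale chosen by the user.

\begin{enumerate}
\item[(a)] \emph{Maximizing correlation with many references.} Let $\Theta_0$ be the set of vectors $\phi$ with $\norm\phi_\infty\le1$ in the span of $d_0$ reference signals. Take $f_\theta(x)=L\norm x_1-\ip\theta x$ and $\Theta=L\Theta_0$. Then $w(\Theta)\le L\sqrt{nd_0}$ and $D\le2L\sqrt n$. Suppose that $m\asymp n$ and $d_0=o(n)$. By Theorem~\ref{thm:gauss} and Lemma~\ref{lem:radius}(iii), the decoder attains to first order the best phase transition among all shifts $\phi\in\Theta_0$ with $\dist(\phi,\partial\norm{x^\star}_1)\ge\sqrt n/L$. The case $d_0=1$ is the choice of $\lambda$ in \cite{zcl}.

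\item[(b)] \emph{Mixing the methods locally.} Partition the coordinates into $d_0$ blocks $I$, and let the regularizer be
\[
\sum_I\Big[a_I\norm{x_I}_1+b_I\norm{x_I-\phi_I}_1
+c_I\sqrt{|I|}\,\norm{x_I-\phi_I}-\lambda_I\sqrt{|I|}\,\frac{\ip{\phi_I}{x_I}}{\norm{\phi_I}}\Big],
\]
with all coefficients in $[0,L]$. The last term is omitted if $\phi_I=0$. Dividing each of the four functions by $2\sqrt{|I|}$ gives (A2), with parameters in $[0,2L\sqrt{|I|}]$. Hence $w(\Theta)\le4L\sqrt{nd_0}$ and $D\le4L\sqrt n$. For $m\asymp n$ and $d_0=o(n)$, the decoder needs $(1+o(1))\inf_\theta\Delta(\theta)+o(n)$ measurements. If block $I$ contains $s_I$ nonzero entries and $Z\sim N(0,1)$, the weights $a_I$ alone give
\[
\inf_\theta\Delta(\theta)\le\sum_I\min_{0\le a\le L}\Big[s_I(1+a^2)+(|I|-s_I)\E(|Z|-a)_+^2\Big].
\]
Apart from the cap $L$, this is the bound for optimal weights in \cite{flinth,diaz}. Here it is reached without knowing any $s_I$.

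\item[(c)] \emph{Sequences with a weight for every coordinate.} Take blocks of size one in (b). Each frame may have its own reference, fixed in advance. Suppose that some choice of the $4n$ coefficients has $\Delta\le(1-\varepsilon)m$ on every frame. By Remark~\ref{rem:seq} with $\bar w=4Ln$, at most $CL^2n^2/(\varepsilon^3m^2)$ frames are lost. This is a constant when $m\asymp n$.

\item[(d)] \emph{Sequences of low-rank matrices.} Let the frames be $q\times q$ matrices $U\Lambda_tV^T$. Here $U,V\in\R^{q\times s}$ are unknown and have orthonormal columns, and the $\Lambda_t$ are arbitrary positive semidefinite matrices. Put $\lambda=3\sqrt q$, $f_\theta(X)=\lambda\norm X_*-\ip\theta X$ and $\Theta=\{\theta:\norm\theta\le\lambda,\ \norm\theta_*\le\lambda s\}$. A Gaussian $q\times q$ matrix $G$ has $\E\norm G\le2\sqrt q$, so $w(\Theta)\le6sq$. Also $D\le6\sqrt{sq}$. For $\theta^\star=\lambda UV^T$, the subdifferential at each frame contains every $W$ with $U^TW=0$, $WV=0$ and $\norm W\le\lambda$. Gaussian concentration gives
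\[
\Delta(\theta^\star)\le s(2q-s)+q\E(\norm G-\lambda)_+^2\le s(2q-s)+2qe^{-q/2}\le s(2q-s)+2 .
\]
By Remark~\ref{rem:seq} with $\bar w=6sq$, if each frame has at least $(s(2q-s)+2)/(1-\varepsilon)$ measurements, then at most $C\varepsilon^{-3}$ frames are lost. The standard bound for the nuclear norm alone is $3s(2q-s)$ measurements per frame \cite{crpw}.
\end{enumerate}

\section{Conclusion}
Within a family that is affine in its parameters, a good regularizer can be found from $O(w(\Theta)^2/\gamma^2)$ held-out Gaussian measurements and as many convex programs. This order is optimal in the worst case for stable recovery. Under the conditions of Corollary~\ref{cor:main}, it leaves the phase transition unchanged to first order, even with $o(n)$ parameters.

The analysis assumes exact solvers, Gaussian probes, and noise that is independent of the probes. Its benchmark is the descent radius, which can exceed the actual error of the best program. It remains open to treat structured probes, such as Fourier samples, and parameters that enter nonlinearly, such as an unknown sparsifying basis.

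\end{document}
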